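# Optimal Embedding Dimension and Communication Cost of Measuring Dependence between Latent Position Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Hilbert-Schmidt independence criterion (GHSIC) measures the dependence between $M\ge2$ latent position random graphs on the same $n$ nodes. Wen and Szabó (2026) estimate it by embedding each graph separately. For exponentially decaying spectra they derive the rate $\tilde O(n^{-1/3})$ with embedding dimension $O(\log n)$. We determine what any method of this kind can achieve. (i) If each graph is compressed to $B$ bits, $n\le B\le n^2$, the minimax error is of order $B^{-1/4}$ under every polynomial or exponential decay. The lower bound holds for one fixed, known, universal kernel with known marginals. (ii) Hence, up to a logarithm, the optimal embedding dimension for accuracy $\varepsilon$ is $1/(n\varepsilon^4)$. The rate $n^{-1/3}$ needs dimension $n^{1/3}$, and the rate $n^{-1/2}$ needs dimension $n$. (iii) If the holders of the graphs may interact, spectral decay does help, and we find the minimax error up to constants for every budget. The main tool is an inequality of Gap-Hamming type for two matrices sharing a planted spike.

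**Keywords:** Hilbert-Schmidt independence criterion, latent position random graph, embedding dimension, minimax lower bound, communication complexity

## 1 Introduction

Kernels represent probability distributions as points of a Hilbert space. The distance between the representations of a joint law and of the product of its marginals is the Hilbert-Schmidt independence criterion (HSIC; Gretton et al., 2005; Pfister et al., 2018). It can be estimated from $n$ observations at the optimal rate $n^{-1/2}$ (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). When the spectrum decays quickly, low-rank approximations of the Gram matrices preserve this rate (Kalinke and Szabó, 2023).

In a latent position random graph (LPRG; Tang, Sussman and Priebe, 2013), each entry of the Gram matrix is seen only through one coin flip. Wen and Szabó (2026) study the HSIC of the latent positions of $M$ such graphs, called GHSIC. They replace each graph by its adjacency spectral embedding and evaluate HSIC on the embeddings. They choose the dimension by optimizing their error bound, and ask how far the resulting rate can be improved.

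Existing theory for the embedding dimension concerns the recovery of one graph's latent positions; see Taing and Levin (2026). Dependence raises a different difficulty. A latent feature can be too weak to recover from one graph and plainly visible in another. The summary of the first graph must keep its evidence about that feature without knowing which feature it is.

This links the question to testing against independence under communication constraints (Ahlswede and Csiszár, 1986). The closest lower bounds are those for Gap-Hamming (Chakrabarti and Regev, 2012) and for correlations (Hadar et al., 2019; Sahasranand and Tyagi, 2020). They concern i.i.d. pairs of observations, and applied to the latent positions they give only $B^{-1/2}$. In our setting, $\binom n2$ edges are tied together by $n$ hidden labels, and much stronger bounds hold.

Our **contributions** are the following.

1. We find the minimax error of estimating GHSIC from separate $B$-bit summaries. It is determined up to constants for $B\ge\sqrt n\log n$, and up to $\sqrt{\log B}$ otherwise.
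2. We find the minimax error of interactive protocols up to constants for every $B$.
3. We deduce the optimal embedding dimension over all numerically stable embedding methods, up to a factor $\log n$.

Section 2 formulates the problem. Section 3 gives the estimators and the results, and Section 4 concludes. All proofs are in the supplement.

## 2 Problem Formulation

**Notations.** We write $[M]=\{1,\dots,M\}$ and $x_+=\max(x,0)$. The Euclidean or Hilbert norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. TV is total variation distance.

**Model.** Let $X_i=(X_i^m)_{m\in[M]}$, $i\in[n]$, be i.i.d. with law $\mathbb P$ and marginals $\mathbb P^m$. Let $k^m$ be measurable $[0,1]$-valued positive semidefinite kernels, with separable reproducing kernel Hilbert spaces and canonical feature maps $\phi^m$. Given the latent positions, the edges
$$A^m_{ij}=A^m_{ji}\sim\mathrm{Bernoulli}\big(k^m(X_i^m,X_j^m)\big),\qquad i<j,\ m\in[M],$$
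are independent, and $A^m_{ii}=0$. The GHSIC is
$$H=|\Delta|,\qquad \Delta=\mathbb E\otimes_m\phi^m(X^m)-\otimes_m\mathbb E\,\phi^m(X^m).$$

Let $\lambda_1^m\ge\lambda_2^m\ge\cdots$ be the eigenvalues of the integral operator $T^m$ of $k^m$ on $L^2(\mathbb P^m)$. Fix $C_0\ge1$ and a decay profile
$$\ell_i=i^{-\alpha}\quad(\alpha\ge1)\qquad\text{or}\qquad \ell_i=e^{-\tau i}\quad(\tau>0).$$
The class $\mathcal C_\ell$ consists of all models with $\lambda^m_{i+1}\le C_0\ell_i$ for all $i\ge 1$ and $m$. Since $\operatorname{tr}T^m\le1$, the class with $\alpha=1$ contains every model. Put
$$r_n=\#\{i:\ell_i\ge n^{-1/2}\}.$$
Thus $r_n\asymp n^{1/(2\alpha)}$ or $r_n\asymp\log n$. Constants $c,C>0$ may change from line to line and depend only on $(M,\ell,C_0)$. We assume that $n$ exceeds such a constant and that $B\ge2$.

**Protocols.** Player $m$ holds $A^m$, and all players share public randomness.

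- In a *separate* protocol, each player computes a $B$-bit message from its own graph.
- In an *interactive* protocol, the players write on a common board, in any number of rounds. Each writes at most $B$ bits.

The estimate $\hat H$ is a function of what was communicated and of the public randomness. Its *error* on a class is the infimum of those $\varepsilon$ for which $\Pr(|\hat H-H|>\varepsilon)\le1/4$ throughout the class. The minimax errors on $\mathcal C_\ell$ are denoted by $\mathcal E^{\rm sep}(n,B)$ and $\mathcal E^{\rm int}(n,B)$.

**Remark.** Wen and Szabó (2026) leave the joint law of the edges of different layers unspecified. Our lower bounds therefore apply to their model. Our upper bounds use conditional independence across layers.

## 3 Proposed Estimators

Call the first $n_1=\lfloor n/2\rfloor$ nodes *anchors*. From the others, form $N_0=\lfloor n/(2M)\rfloor$ disjoint blocks of $M$ nodes. Give each block $u$ a public uniform sign $\sigma_u$. Let $u(m)$ be the first node of the block if $\sigma_u=1$, and its $m$-th node otherwise. The tensors
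$$\zeta_u=2\sigma_u\otimes_m\phi^m\big(X^m_{u(m)}\big)\tag{1}$$
are i.i.d., with $\mathbb E\zeta_u=\Delta$ and $|\zeta_u|\le2$. In particular $H\le2$.

**Edge sampling.** Fix $1\le b<N_0/2$. Player $m$ sends $A^m_{u(m),w(m)}$ for all $u$ and $w=u+1,\dots,u+b \pmod{N_0}$. We estimate $H^2$ by averaging $4\sigma_u\sigma_w\prod_mA^m_{u(m),w(m)}$ over these pairs. This is an incomplete U-statistic (Blom, 1976).

**Spectral sketches.** Let $t=C_1\sqrt n$ for a large constant $C_1\ge1$. Let $A^m_\circ$ be the adjacency matrix among the anchors, and let $\mathbf a_u^m\in\{0,1\}^{n_1}$ list the edges from $u(m)$ to the anchors. Define
$$G^m=g(A^m_\circ+tI),\qquad g(x)=x^{-1}\mathbb 1\{x>4t\},\qquad z_u^m=(G^m)^{1/2}\mathbf a_u^m .$$
This is a shifted out-of-sample spectral embedding (Tang, Park and Priebe, 2013). We compress it by random projection, in the spirit of Rahimi and Recht (2007).

A *sketch of size* $s\ge2$ uses $s$ blocks and fresh independent standard Gaussian vectors $\gamma^m\in\mathbb R^{n_1}$. Player $m$ rounds $\langle\gamma^m,z_u^m\rangle$ randomly and without bias to a neighboring integer $y_u^m$, and sends it. With the convention $A^0\equiv1$, put
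$$W_j=\binom s2^{-1}\sum_{u<w}4\sigma_u\sigma_w\,A^j_{u(j),w(j)}\prod_{m\in[M]\setminus\{j\}}y_u^my_w^m,\qquad j=0,\dots,M.$$
Anyone can compute $W_0$. Player $j$ can compute $W_j$ after reading the other messages.

Let $\hat\theta_j$ be an average of such statistics, with the size chosen as in Lemma 14. The separate protocol estimates $H^2$ by $\hat\theta_0$. The interactive protocol uses
$$\sum_{j=1}^M\hat\theta_j-(M-1)\hat\theta_0 .\tag{2}$$
Gopalan et al. (2025) use a correction of this form for two parties and a known function. In all cases, $\hat H$ is the square root of the positive part of the estimate of $H^2$.

### 3.1 Main Results

**Theorem 1 (Separate summaries).** *Let $\psi=n^{-1/2}+B^{-1/2}+(n+B)^{-1/4}$. Then*
$$c\,\psi\le\mathcal E^{\rm sep}(n,B)\le C\Big(\psi+\sqrt{(\log B)/B}\Big).$$
*In particular, $\mathcal E^{\rm sep}\asymp\psi$ for $B\ge\sqrt n\log n$, and $\mathcal E^{\rm sep}\asymp B^{-1/4}$ for $n\le B\le n^2$.*

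*If $\sum_i\ell_i<\infty$, the lower bound holds on a subclass $\mathcal C_\ell^*$ in which only the joint law varies. There, all marginals are uniform on $\{\pm1\}^{\mathbb N}$, and all layers use one universal kernel $k_\ell$ that does not depend on $n$ or $B$. Its eigenvalues are $1/2>c_\ell\ell_1>c_\ell\ell_2>\cdots$ for a constant $c_\ell>0$.*

**Theorem 2 (Interactive protocols).**
$$\mathcal E^{\rm int}(n,B)\asymp n^{-1/2}+B^{-1/2}+\big(n^2/r_n^2+B\big)^{-1/4}.$$

One real number can encode a whole graph, so a statement about dimension needs a stability condition. Fix any $\kappa,\kappa'>0$. An *embedding estimator of dimension $d$* has the form $F(\hat\Phi^1,\dots,\hat\Phi^M)$, where

- $\hat\Phi^m\in[-n^\kappa,n^\kappa]^{n\times d}$ is an arbitrary function of $A^m$, and
- $F$ is $n^{\kappa'}$-Lipschitz on this domain for the maximum norm.

Both may depend on public randomness.

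**Corollary 3 (Optimal embedding dimension).** *Let $1\le d\le n$ and $\sum_i\ell_i<\infty$. With constants that may also depend on $(\kappa,\kappa')$, every embedding estimator of dimension $d$ has error at least*
$$c\,(nd\log n)^{-1/4}$$
*on $\mathcal C_\ell^*$. This includes the estimator of Wen and Szabó (2026), even if each layer selects its dimension $d^m\le d$ from its own graph. Conversely, some embedding estimator with $d$ binary coordinates per node has error at most $C(nd)^{-1/4}$ over all models.*

**Remarks (convergence rates).** The table gives the order of the least budget $B$ achieving a given error, with $C$ large.

| Protocol and decay | Error $Cn^{-1/4}$ | Error $n^{-1/3}$ | Error $Cn^{-1/2}$ |
|---|---|---|---|
| Separate, any profile | $\sqrt n$, up to $\log n$ | $n^{4/3}$ | $n^2$ |
| Interactive, $1\le\alpha<3/2$ | $\sqrt n$ | $n^{4/3}$ | $n^2$ |
| Interactive, $\alpha>3/2$ or exponential | $\sqrt n$ | $n^{2/3}$ | $n^2$ |

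- **A plateau.** For separate summaries, raising the budget from $\sqrt n\log n$ to $n$ gains at most a constant factor.
- **The last logarithm.** Under exponential decay, interaction achieves error of order $\sqrt{(\log n)/n}$ with $n/\log n$ bits. Error of order $n^{-1/2}$ needs a constant fraction of $n^2$ bits.
- **Testing.** Each lower bound compares one dependent law with the product of its marginals. It therefore also bounds the separation needed by independence tests based on the messages.

**Remarks (comparison with Wen and Szabó, 2026).**

- With their choice $d=O(\log n)$, the error on $\mathcal C^*_\ell$ is at least $cn^{-1/4}/\sqrt{\log n}$. With their choice for polynomial decay, the exponent in our lower bound tends to $1/4$ as $\alpha\to\infty$, whereas their stated exponent tends to $1/3$.
- This does not formally contradict their Theorem 2. That bound contains $\|C_{k^m}^{-1/2}\|$, where $C_{k^m}$ is the covariance operator. This quantity is infinite for kernels of infinite rank, but their rate calculation treats it as a constant.
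- Their bound depends on $\mathbb P$ only through its marginals. Corollary 3 shows that, for $k_\ell$, no such bound can give $\tilde O(n^{-1/3})$ in logarithmic dimension, whatever the embedding.
- Our hard joint law depends on $n$. Faster pointwise rates at a fixed $\mathbb P$ are not excluded.

## 4 Conclusions

When graphs are summarized separately, the accuracy of GHSIC estimation is governed by the size of the summaries. Spectral decay does not improve it. From one bit per node onward, sending raw edges is already minimax optimal. Decay becomes useful when each graph can be revisited in the light of the others.

Two logarithmic gaps remain: the factor $\sqrt{\log B}$ in Theorem 1 for $B<\sqrt n\log n$, and the factor $\log n$ in the optimal dimension.

# Supplement

Section A lists the external results. Section B contains our lemmas and the proofs of the theorems. Section C proves Corollary 3.

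## A External Results

**Lemma 4 (Ising Poincaré inequality; Eldan et al., 2022, Theorem 1).** *Let $v\in\{\pm1\}^n$ have law proportional to $\exp(v^\top Jv/2)$, with $J$ symmetric and $\|J\|\le1/4$. Then*
$$\operatorname{Var}f(v)\le2\sum_i\mathbb E(\partial_if)^2,\qquad \partial_if=\tfrac12\big(f|_{v_i=1}-f|_{v_i=-1}\big).$$

This is their theorem applied to $J+I/4$, with each conditional variance bounded by $(\partial_if)^2$.

**Lemma 5 (Correlated bits; Hadar et al., 2019, inequality (10)).** *Let two players hold the two coordinates of i.i.d. pairs of uniform signs with correlation $\rho$. Let $P^\rho$ be the law of the transcript of a protocol using at most $B$ bits. Then $\mathrm{KL}(P^\rho\,\|\,P^0)\le\rho^2B$.*

**Lemma 6 (Norms of random matrices; Davidson and Szarek, 2001; Vershynin, 2018, Corollary 4.4.8).** *Let $U$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above it.*

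*(i) If the entries are standard Gaussian, then $\Pr(\|U\|>2\sqrt n+x)\le2e^{-x^2/4}$ for $x\ge0$.*

*(ii) If they are bounded by $1$, then $\Pr(\|U\|>C\sqrt n)\le4e^{-n}$.*

Part (i) combines Gaussian concentration with the bound $\mathbb E\lambda_{\max}\le2\sqrt n$ for the Gaussian orthogonal ensemble. By Jensen's inequality, removing the diagonal does not increase this expectation.

We also use the **rotation argument** of Maurey and Pisier (Pisier, 1986). For independent standard Gaussian vectors $U,U'$, put
$$U_\omega=U\sin\omega+U'\cos\omega,\qquad \dot U_\omega=U\cos\omega-U'\sin\omega .$$
These are again independent standard Gaussians, and $U=U_\omega\sin\omega+\dot U_\omega\cos\omega$. For smooth $F$,
$$F(U)-F(U')=\int_0^{\pi/2}\nabla F(U_\omega)\,\dot U_\omega\,d\omega .\tag{3}$$

## B Own Results

### B.1 Lemmas for the Lower Bounds

Throughout this section, $U,V$ are independent standard Gaussian vectors in $\mathbb R^p$. The transcript of a deterministic two-party protocol partitions the pairs of inputs into rectangles, that is, product sets.

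Part (ii) of the next lemma is a form of the Fisher information bound of Hadar et al. (2019). We give a direct proof.

**Lemma 7 (Gaussian rectangles).** *Partition $\mathbb R^p\times\mathbb R^p$ into at most $e^h$ measurable rectangles. Let $\Pi$ be the rectangle containing $(U,V)$, and let $\xi=\mathbb E[U\mid\Pi]$.*

*(i) $\mathbb E|\xi|^2\le2h$.*

*(ii) $\mathbb E\langle\xi,QV\rangle^2\le2h\|Q\|^2$ for every matrix $Q$.*

*(iii) If $w:\mathbb R^p\to\mathbb R^p$ is smooth with bounded derivative, then*
$$\mathbb E\big\langle\xi,w(V)-\mathbb Ew(V)\big\rangle^2\le\tfrac{\pi^2}{2}\,h\,\mathbb E\|\nabla w(V)\|^2 .$$

*Proof.* Given $\Pi$, the vectors $U,V$ are independent and have densities. Write
$$\operatorname{Cov}(U\mid\Pi)=I+D,\qquad \mathbb E[VV^\top\mid\Pi]=I+D' .$$
Then $\mathbb ED=-\mathbb E\xi\xi^\top$ and $\mathbb ED'=0$.

Let $\varphi(\delta)=\delta-\log(1+\delta)\ge0$. Gaussians maximize entropy for a given covariance. Hence the mutual informations satisfy
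$$2I(\Pi;U)\ge\mathbb E|\xi|^2+\mathbb E\operatorname{tr}\varphi(D),\qquad 2I(\Pi;V)\ge\mathbb E\operatorname{tr}\varphi(D').$$
Independence of $U$ and $V$ gives $I(\Pi;U)+I(\Pi;V)\le I(\Pi;U,V)\le h$. Therefore
$$\mathbb E\big[|\xi|^2+\operatorname{tr}\varphi(D)+\operatorname{tr}\varphi(D')\big]\le2h,\tag{4}$$
which proves (i).

For (ii), assume $\|Q\|=1$. Conditioning on $\Pi$ gives
$$\operatorname{tr}QQ^\top=\mathbb E\langle U,QV\rangle^2=\mathbb E\langle\xi,QV\rangle^2+\mathbb E\operatorname{tr}\big[(I+D)Q(I+D')Q^\top\big].$$
Substituting $\mathbb ED$ and $\mathbb ED'$, we get
$$\mathbb E\langle\xi,QV\rangle^2=\mathbb E|Q^\top\xi|^2-\mathbb E\operatorname{tr}(DQD'Q^\top).$$
In eigenbases of $D$ and $D'$, the last trace is $\sum_{i,j}\delta_i\delta'_jQ_{ij}^2$. The array $(Q_{ij}^2)$ has row and column sums at most $1$. The inequality $\log x\le x-1$ at $x=(1+\delta)(1+\delta')$ reads
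$$-\delta\delta'\le\varphi(\delta)+\varphi(\delta').$$
So $-\operatorname{tr}(DQD'Q^\top)\le\operatorname{tr}\varphi(D)+\operatorname{tr}\varphi(D')$, and (4) proves (ii).

For (iii), Jensen's inequality, (3) and Cauchy–Schwarz bound the left side by
$$\frac\pi2\int_0^{\pi/2}\mathbb E\big\langle\xi,\nabla w(V_\omega)\dot V_\omega\big\rangle^2d\omega .$$
Given $V_\omega$, the partition induces a rectangle partition for $(U,\dot V_\omega)$. Its $U$-sides are unchanged, so $\xi$ is unchanged. Apply (ii) conditionally with $Q=\nabla w(V_\omega)$. ∎

**The spiked model.** Now let $p=\binom n2$ and identify $\mathbb R^p$ with the symmetric matrices having zero diagonal. Fix
$$0<\lambda\le\frac1{32\sqrt n}.$$
For $v\in\{\pm1\}^n$, put $\mathbf s_v=\lambda(v_iv_j)_{i<j}$. An *observation of $v$* is $\mathbf s_v$ plus fresh standard Gaussian noise. Writing $\mathbb E_v$ for the uniform average, define
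$$L_v(x)=e^{\langle\mathbf s_v,x\rangle-\lambda^2p/2},\qquad Z=\mathbb E_vL_v,$$
$$Z_2(x,y)=\mathbb E_v[L_v(x)L_v(y)]=e^{-\lambda^2p/2}Z(x+y).$$
Then $\beta=\nabla\log Z$ is the posterior mean of $\mathbf s_v$, and $\Sigma=\nabla\beta$ is its posterior covariance. Let $\mathcal G=\{x:\|x\|\le8\sqrt n\}$.

**Lemma 8 (Regularity of the posterior).**

*(i) $\mathbb EZ(U)^2\le\mathbb EZ_2(U,V)^2\le2$.*

*(ii) $\mathbb E\|\Sigma(U)\|^2+\mathbb E\|\Sigma(U+V)\|^2\le C\lambda^4$.*

*(iii) $|\beta|\le48\lambda^2n$ on $\mathcal G$, and $\mathbb E\big[Z(U)|\beta(U)|\mathbb 1\{U\notin\mathcal G\}\big]\le C\lambda^2$.*

*Proof.* The first inequality in (i) is Jensen's. For independent uniform $v,v'$ and a scalar standard Gaussian $\gamma$,
$$\mathbb EZ_2^2=\mathbb Ee^{2\langle\mathbf s_v,\mathbf s_{v'}\rangle}\le\mathbb Ee^{\lambda^2\langle v,v'\rangle^2}=\mathbb E\cosh^n(\sqrt2\lambda\gamma)\le(1-2\lambda^2n)^{-1/2}\le2 .$$

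For $x\in\mathcal G$, Lemma 4 applies to the posterior with $J=\lambda x$. The posterior is invariant under $v\mapsto-v$, so $\mathbb E\langle a,v\rangle^2\le2|a|^2$ for all $a$. A second application gives
$$\operatorname{Var}\sum_{i<j}b_{ij}v_iv_j\le2\sum_i\mathbb E\Big(\sum_{j\ne i}b_{ij}v_j\Big)^2\le8|b|^2 .$$
Thus $\|\Sigma\|\le8\lambda^2$ on $\mathcal G$. Everywhere, $\|\Sigma\|\le|\mathbf s_v|^2=\lambda^2p$. By Lemma 6(i), each of $U$ and $U+V$ lies outside $\mathcal G$ with probability at most $2e^{-n}$. This proves (ii).

Finally, $\beta(0)=0$, and we integrate $\Sigma$ along the segment from $0$ to $x$. On the convex set $\mathcal G$ we have $|x|\le6n$, so $|\beta(x)|\le48\lambda^2n$. Everywhere, $|\beta(x)|\le\lambda^2p|x|$. Hölder's inequality and (i) then bound the expectation in (iii) by $C\lambda^2n^3e^{-n/4}$. ∎

**Lemma 9 (One message).** *Let $v,v'$ be independent and uniform, and let $Y$ be an observation of $v$. For every $f:\mathbb R^p\to\{0,1\}^B$, the laws of $(f(Y),v)$ and $(f(Y),v')$ are within*
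$$C\big(\lambda\sqrt B+\lambda^2n\big)$$
*in total variation.*

*Proof.* Put $\Lambda(x,v)=L_v(x)-Z(x)$. We must bound $\mathbb E[q(f(U),v)\Lambda(U,v)]$ for $|q|\le1$, with $U$ independent of $v$. Since $\mathbb E[\Lambda(U',v)\mid v]=0$, identity (3) writes this as
$$\int_0^{\pi/2}\mathbb E\big[q\,\langle\dot U_\omega,\nabla\Lambda(U_\omega,v)\rangle\big]d\omega,\qquad \nabla\Lambda=L_v(\mathbf s_v-\beta)+\Lambda\beta .$$

Condition on $U_\omega=x$. The message is then a $B$-bit function of $\dot U_\omega$. Let $\xi$ be the conditional mean of $\dot U_\omega$ given the message. By Cauchy–Schwarz under the posterior and Lemma 7(i), the first part of $\nabla\Lambda$ contributes at most
$$\mathbb E\big[L_v(x)\,|\langle\xi,\mathbf s_v-\beta(x)\rangle|\big]\le Z(x)\,\mathbb E\sqrt{\xi^\top\Sigma(x)\xi}\le Z(x)\sqrt{2B\|\Sigma(x)\|}.$$
The second part contributes at most $2Z(x)|\beta(x)|$, because $\mathbb E_v|\Lambda|\le2Z$. Average over $x$ using Lemma 8. ∎

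The next lemma is the main step. It holds for any number of rounds.

**Lemma 10 (Shared versus independent spikes).** *Alice observes $v$ and Bob observes $v'$, with independent noise. Either $v=v'$ is uniform, or $v,v'$ are independent and uniform. For every protocol using at most $B\ge1$ bits, the two laws of the transcript are within*
$$C\lambda^2\sqrt B$$
*in total variation.*

*Proof.* Put $\Lambda(x,y)=Z_2(x,y)-Z(x)Z(y)$, and define
$$\mathcal D=\sup\mathbb E\big[q(\Pi,U)\,\Lambda(U,V)\big].$$
The supremum is over transcripts $\Pi=\Pi(U,V)$ of deterministic $B$-bit protocols and functions $|q|\le1$. Then $\mathcal D\le2$, and $\mathcal D$ bounds the total variation. Allowing $\Pi$ and $q$ to use independent random coins does not increase $\mathcal D$, since we may condition on the coins.

We may take $q\in\{\pm1\}$. Then $(\Pi,q)$ defines a partition into at most $2^{B+1}$ rectangles. Since $\mathbb E[\Lambda(U',V)\mid V]=0$, identity (3) gives
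$$\mathbb E[q\Lambda]=\int_0^{\pi/2}\mathbb E\big[q\,\langle\dot U_\omega,\nabla_x\Lambda(U_\omega,V)\rangle\big]d\omega .$$
With $\bar\beta(x)=\mathbb E\beta(x+V)$, decompose
$$\nabla_x\Lambda=Z_2\big(\beta(x+y)-\bar\beta(x)\big)+Z_2\big(\bar\beta(x)-\beta(x)\big)+\Lambda\,\beta(x).$$
For fixed $\omega$, call the three resulting expectations $I_1,I_2,I_3$.

**Term $I_1$.** Given $U_\omega$, the pair $(\Pi,q)$ defines a rectangle partition for $(\dot U_\omega,V)$. Let $\xi$ be the conditional mean of $\dot U_\omega$ on the rectangle. Conditioning further on $V$ does not change it. Hence
$$|I_1|\le\mathbb E\Big[Z_2(U_\omega,V)\,\big|\langle\xi,\beta(U_\omega+V)-\bar\beta(U_\omega)\rangle\big|\Big].$$
Apply Cauchy–Schwarz, and then Lemma 7(iii) conditionally on $U_\omega$ with $w=\beta(U_\omega+\cdot)$. By Lemma 8,
$$|I_1|\le C\big(\mathbb EZ_2^2\cdot B\cdot\mathbb E\|\Sigma(U+V)\|^2\big)^{1/2}\le C\lambda^2\sqrt B .$$

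**Term $I_2$.** Since $\mathbb EZ_2(x,V)=Z(x)$, we have $|I_2|\le\mathbb E\big[Z(U)|\bar\beta(U)-\beta(U)|\big]$. Differentiating the same identity in $x$ gives
$$Z(x)\big(\beta(x)-\bar\beta(x)\big)=\mathbb E\big[Z_2(x,V)\big(\beta(x+V)-\bar\beta(x)\big)\big].$$
Pair this with a unit vector, and use Cauchy–Schwarz and the Gaussian Poincaré inequality. Its norm is at most
$$\big(\mathbb EZ_2(x,V)^2\cdot\mathbb E\|\Sigma(x+V)\|^2\big)^{1/2}.$$
Averaging over $x$ gives $|I_2|\le C\lambda^2$.

**Term $I_3$.** We have $\mathbb E|\Lambda(x,V)|\le2Z(x)$. So the event $U_\omega\notin\mathcal G$ contributes at most $C\lambda^2$, by Lemma 8(iii).

We bound the rest by constructing another protocol. Let $\eta(x)=\mathbb E|\langle\gamma,\beta(x)\rangle|$ for a standard Gaussian vector $\gamma$. On $\mathcal G$, we have $\eta\le48\lambda^2n$. On input $x$, Alice privately draws $z$ with density $|\langle z,\beta(x)\rangle|/\eta(x)$ relative to the standard Gaussian law, arbitrarily if $\eta(x)=0$. She runs the original protocol on $\tilde x=x\sin\omega+z\cos\omega$. Take the test function
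$$q(\Pi,\tilde x)\cdot\operatorname{sign}\langle z,\beta(x)\rangle\cdot\frac{\eta(x)\mathbb 1\{x\in\mathcal G\}}{48\lambda^2n}\in[-1,1].$$
Its expectation against $\Lambda$ is at most $\mathcal D$. Multiplied by $48\lambda^2n$, that expectation is exactly the contribution of $\{U_\omega\in\mathcal G\}$ to $I_3$.

Combining the three terms and taking the supremum,
$$\mathcal D\le C\lambda^2\sqrt B+24\pi\lambda^2n\,\mathcal D .$$
Since $24\pi\lambda^2n\le24\pi/1024<1/2$, the claim follows. ∎

### B.2 Lemmas for the Upper Bounds

**Lemma 11 (Averages over a regular graph).** *Let $O_1,\dots,O_s$ be i.i.d. Let $\zeta_u=\zeta(O_u)$ be Hilbert-valued, with mean $\mu$ and $\mathbb E|\zeta_u|^2\le\nu$. Given the $O_u$, let the variables $Y_{uw}$ be independent with means $\langle\zeta_u,\zeta_w\rangle$, and assume $\mathbb EY_{uw}^2\le\nu^2$. Their average over a regular graph on $[s]$ with $e$ edges has mean $|\mu|^2$ and variance at most*
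$$\nu^2/e+4\nu|\mu|^2/s.$$

*Proof.* Terms on disjoint edges are uncorrelated. Terms on edges sharing one vertex have covariance $\operatorname{Var}\langle\zeta_1,\mu\rangle\le\nu|\mu|^2$. Each edge meets at most $4e/s$ others. ∎

Let $S^m$ evaluate a function of the $m$-th kernel space at the anchors' latent positions. Define
$$\Gamma^m=(S^m)^*G^mS^m,\qquad \theta_j=\Big\langle\Delta,\prod_{m\in[M]\setminus\{j\}}\Gamma^m\,\Delta\Big\rangle ,$$
where $\Gamma^m$ acts on the $m$-th tensor factor.

**Lemma 12 (Bias).** *With probability at least $19/20$ over the anchors' positions and the edges among them, the following hold. For all $m$, we have $0\preceq\Gamma^m\preceq I$ and $\operatorname{tr}G^m\le1$. Moreover,*
$$|H^2-\theta_0|\le\frac C{\sqrt n},\qquad\Big|H^2-\sum_{j=1}^M\theta_j+(M-1)\theta_0\Big|\le\frac{Cr_n}n .\tag{5}$$

*Proof.* Fix a layer and drop its index. Put $K=SS^*$ and $\mathsf C=\mathbb E\,\phi(X)\otimes\phi(X)$. By Lemma 6(ii), and Chebyshev's inequality in Hilbert–Schmidt norm, all layers satisfy
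$$\|A_\circ-K\|\le t,\qquad\|S^*S/n_1-\mathsf C\|\le C/\sqrt n$$
with probability at least $19/20$. We work on this event.

Write $\tilde A=A_\circ+tI=K+D$, so that $0\preceq D\preceq2tI$. Let $P=G\tilde A$, which is an orthogonal projection. Then
$$\|\Gamma\|=\|G^{1/2}KG^{1/2}\|\le\|P\|\le1.$$
The rank of $G$ is at most the number of eigenvalues of $K$ above $2t$, hence at most $n/(2t)$. Thus $\operatorname{tr}G\le n/(8t^2)\le1$.

Let $E=I-\Gamma$. Expanding $K=\tilde A-D$ gives
$$SES^*=K-KGK=\tilde A(I-P)-D-DGD+PD+DP\preceq8tI .$$
Let $R$ be the integral operator with kernel $\varrho(x,x')=\langle\phi(x),E\phi(x')\rangle$. Then $0\preceq R\preceq T$, and
$$\|R\|=\|E^{1/2}\mathsf CE^{1/2}\|\le8t/n_1+C/\sqrt n\le C/\sqrt n .$$
Consequently,
$$\|\varrho\|_{L^2}^2\le\sum_i\min\big(\lambda_i,C/\sqrt n\big)^2\le Cr_n/n .$$

Restore the layer index. Write the tensor in (1) as $\phi^m(X)\otimes\chi$, where $X\sim\mathbb P^m$ and $|\chi|\le2$. Let $h_a$ be the coordinates of $\mathbb E[\chi\mid X]$ in an orthonormal basis. With primes denoting an independent copy,
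$$\langle\Delta,E^m\Delta\rangle=\mathbb E\big[\varrho^m(X,X')\langle\chi,\chi'\rangle\big]=\sum_a\langle h_a,R^mh_a\rangle\le4\|R^m\| .$$
For $l\ne m$, the same expansion and Cauchy–Schwarz give
$$\langle\Delta,E^mE^l\Delta\rangle\le4\|\varrho^m\|_{L^2}\|\varrho^l\|_{L^2}.$$

For numbers $e_m\in[0,1]$, union bounds for independent events give
$$0\le1-\prod_m(1-e_m)\le\sum_me_m,$$
$$0\le1-\prod_m(1-e_m)-\sum_je_j\prod_{m\ne j}(1-e_m)\le\sum_{m<l}e_me_l .$$
The operators $E^m$ commute and have spectra in $[0,1]$, so they satisfy these inequalities too. Evaluating the quadratic forms at $\Delta$ proves (5). ∎

In the next two lemmas, we condition on anchor data satisfying Lemma 12. Then $0\le\theta_j\le H^2\le4$.

**Lemma 13 (One sketch).** *We have $\mathbb E(y_u^m)^4\le C$, $\mathbb EW_j=\theta_j$ and $\mathbb EW_j^2\le C(\theta_j+1/s)^2$.*

*Proof.* Condition first on the positions and the sign of block $u$. Then $\mathbf a_u^m=S^m\phi^m(X^m_{u(m)})+e$, where $e$ has independent centered coordinates bounded by $1$. Thus $|z_u^m|^2\le2+2e^\top G^me$. Expanding the square,
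$$\mathbb E(e^\top G^me)^2\le(\operatorname{tr}G^m)^2+2\operatorname{tr}\big[(G^m)^2\big]\le3 .$$
So the conditional fourth moment of $y_u^m$ is at most $C$. The variables $y_u^1,\dots,y_u^M$ are conditionally independent. By Jensen's inequality,
$$\nu=4\,\mathbb E\Big[\prod_{m\ne j}(y_u^m)^2\,\Big|\,\gamma\Big]\qquad\text{satisfies}\qquad\mathbb E\nu^2\le C .$$

Now condition on $\gamma=(\gamma^m)_m$ instead. Apply Lemma 11 to the vectors
$$2\sigma_u\Big(\prod_{m\ne j}y_u^m\Big)\phi^j\big(X^j_{u(j)}\big),\qquad\phi^0\equiv1 .$$
Their mean $\Delta_\gamma$ is the contraction of $\Delta$ with the vectors $(S^m)^*(G^m)^{1/2}\gamma^m$, $m\ne j$. These vectors are independent centered Gaussians with covariances $\Gamma^m$. Hence $\mathbb EW_j=\mathbb E|\Delta_\gamma|^2=\theta_j$.

Every nonnegative quadratic form $Q$ in a centered Gaussian vector satisfies $\mathbb EQ^2\le3(\mathbb EQ)^2$. Applying this to each $\gamma^m$ in turn gives $\mathbb E|\Delta_\gamma|^4\le3^M\theta_j^2$. By Lemma 11,
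$$\mathbb EW_j^2\le\mathbb E\big[|\Delta_\gamma|^4+4\nu^2/s^2+4\nu|\Delta_\gamma|^2/s\big].$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 14 (Choosing the sketch size).** *Fix $j$, and let $C\le N\le N_0/2$. Sketches on at most $2N$ blocks yield an estimate with*
$$|\hat\theta_j-\theta_j|\le C\big(H/\sqrt N+1/N\big)$$
*with probability at least $1-1/(20(M+1))$.*

*Proof.* Write $\theta=\theta_j$. For a large constant $C_2$, let $\mathcal S$ be the set of powers of two in $[2,N/C_2]$.

*Pilot stage.* For each $s\in\mathcal S$, average $W_j$ over $\lceil\sqrt{N/s}\rceil$ sketches of size $s$ on disjoint blocks, obtaining $\tilde\theta_s$. This uses at most $\sum_s2\sqrt{Ns}\le N$ blocks. By Lemma 13 and Chebyshev's inequality,
$$|s\tilde\theta_s-s\theta|\le(1+s\theta)/4\qquad\text{for all }s\in\mathcal S,$$
except with probability $C\sum_s\sqrt{s/N}\le C/\sqrt{C_2}$.

On this event, $s\tilde\theta_s\ge1$ implies $s\theta\ge3/5$, and $s\tilde\theta_s<1$ implies $s\theta<5/3$. Let $\hat s$ be the least $s$ with $s\tilde\theta_s\ge1$, or $\max\mathcal S$ if there is none. Then
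$$\hat s\,\theta\le8,\qquad1/\hat s\le5\theta/3+2C_2/N .$$

*Final stage.* Let $\hat\theta_j$ be the average over $\lfloor N/\hat s\rfloor$ sketches of size $\hat s$ on fresh blocks. Given the pilot, it is unbiased, and on the above event its variance is at most
$$C\,\frac{\hat s}N\Big(\theta+\frac1{\hat s}\Big)^2\le\frac C{N\hat s}\le C\Big(\frac{H^2}N+\frac1{N^2}\Big).$$
Apply Chebyshev's inequality once more. ∎

### B.3 Proofs

#### B.3.1 Upper bounds in Theorems 1 and 2

Considering $H\ge\varepsilon$ and $H<\varepsilon$ separately shows that
$$|\hat\theta-H^2|\le\varepsilon^2+\varepsilon H\quad\Longrightarrow\quad\Big|\sqrt{\hat\theta_+}-H\Big|\le2\varepsilon .\tag{6}$$

**Edge sampling.** By Lemma 11 with $\nu=4$, the estimate of $H^2$ is unbiased, with variance at most $16/(N_0b)+16H^2/N_0$. By Chebyshev's inequality and (6), the error is at most
$$C(nb)^{-1/4}.\tag{7}$$
For $B\ge n$, take $b=\min(\lfloor B/N_0\rfloor,\lfloor(N_0-1)/2\rfloor)$. The error is then at most $C(n^{-1/2}+B^{-1/4})$. This proves the upper bound of Theorem 1 for $B\ge n$, and that of Theorem 2 for $B\ge\max(n,n^2/r_n^2)$.

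**Separate sketches.** Use Lemma 14 with $j=0$. The players do not know $\hat s$, so they send the final-stage sketches for every $s\in\mathcal S$, reusing the same batch of $N$ blocks.

Encode the integers in signed unary. By Lemma 13 and Markov's inequality, this takes at most $CN\log N$ bits with probability $19/20$. Longer messages are truncated. Choose $N=\lfloor c\min(n,B/\log B)\rfloor$. If this $N$ is too small for Lemma 14, the claimed bound is trivial because $H\le2$.

Otherwise, by (5), Lemma 14 and (6), with probability at least $3/4$,
$$|\hat H-H|\le C\Big(n^{-1/4}+\sqrt{(\log B)/B}\Big).$$
This covers $B<n$ in Theorem 1.

**Interactive sketches.** Run Lemma 14 once for each $j=0,\dots,M$. Player $\max(j,1)$ announces $\hat s$ after the pilot stage. After the final stage, this player announces $\hat\theta_j$, clipped to $[0,4]$ and rounded to precision $1/N$.

The cost is at most $CN$ bits with probability $19/20$, so we may take $N=\lfloor c\min(n,B)\rfloor$. By (5), Lemma 14 and (6), the estimator based on (2) has error at most
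$$C\Big(\sqrt{r_n/n}+n^{-1/2}+B^{-1/2}\Big).$$
Since $r_n\le C\sqrt n$, this covers $B<\max(n,n^2/r_n^2)$ in Theorem 2. ∎

#### B.3.2 Lower bounds in Theorems 1 and 2

We compare a product law $\mathbb P_0$, for which $H=0$, with a law $\mathbb P_1$ having the same marginals. If the two laws of the communication and public randomness satisfy $\mathrm{TV}<1/2$, the error is at least $H(\mathbb P_1)/2$.

**The kernels.** Let every marginal be uniform on $\{\pm1\}^{\mathbb N}$. For finite $S\subset\mathbb N$, put $\chi_S(x)=\prod_{j\in S}x_j$. All layers use a kernel
$$k(x,y)=\sum_Sa_S\chi_S(x)\chi_S(y),\qquad a_S\ge0,\quad a_\emptyset=\tfrac12,\quad\sum_{S\ne\emptyset}a_S\le\tfrac14 .$$
It takes values in $[1/4,3/4]$, and its eigenvalues are the $a_S$.

Layers $3,\dots,M$ will always be independent of each other and of the first two. Expanding $\Delta$ in the characters then gives
$$H^2=2^{2-M}\sum_{S,S'\ne\emptyset}a_Sa_{S'}\big(\mathbb E\,\chi_S(X^1)\chi_{S'}(X^2)\big)^2 .\tag{8}$$
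Those layers can be generated from public randomness. So every protocol reduces to a two-party protocol with at most $2B$ bits.

**Simulating a graph from a Gaussian observation.** Fix a coordinate $j$, and let $w_j=\sum_{S\ni j}a_S$. Let $v\in\{\pm1\}^n$ collect the $j$-th coordinates of the nodes in one layer. Given the other coordinates, edge $\{i,i'\}$ has probability $p_{ii'}+\delta_{ii'}v_iv_{i'}$, with known $p_{ii'}\in[1/4,3/4]$ and $|\delta_{ii'}|\le w_j$.

Let $Y$ be an observation of $v$ with $\lambda=8w_j\le1$. Then $\mathbb E[\operatorname{sign}Y_{ii'}\mid v]=\lambda'v_iv_{i'}$, where $\lambda'=\Pr(|\mathcal N(0,1)|\le\lambda)\ge\lambda/2$. Draw the edges independently with probabilities
$$p_{ii'}+(\delta_{ii'}/\lambda')\operatorname{sign}Y_{ii'}\in[0,1].\tag{9}$$
Given the latent positions, the resulting graph has exactly the required law.

**The kernel $k_\ell$.** Assume $\sum_i\ell_i<\infty$. Bounds proved in this case also hold for $\alpha=1$, whose class contains every model.

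Enumerate the nonempty finite sets as follows. Put $S_{2j-1}=\{j\}$, and let $S_2,S_4,\dots$ list the sets of size at least two in nondecreasing order of their maximum. Set
$$a_{S_i}=c_\ell\ell_i,\qquad c_\ell=\frac1{4(1+\sum_i\ell_i)}.$$
The resulting kernel $k_\ell$ is continuous. Its kernel space contains every character, so it is universal by the Stone–Weierstrass theorem.

Exactly $2^{j-1}-j$ sets of size at least two have maximum below $j$. For either decay profile, it follows that
$$w_j\le a_{\{j\}}+c_\ell\sum_{i\ge2^j-2j+2}\ell_i\le Ca_{\{j\}} .\tag{10}$$

**The term $n^{-1/2}+B^{-1/2}$ in both theorems.** Use $k_\ell$. Under $\mathbb P_1$, give the first coordinates of $X^1$ and $X^2$ correlation $\rho$, and keep everything else independent. By (8), $H=c\rho$.

Each player can simulate its graph from its own $n$ first coordinates and independent randomness. By Lemma 5 and data processing, the transcripts have KL divergence at most $\rho^2\min(2B,n)$. Take $\rho=\frac12\min(2B,n)^{-1/2}$. Pinsker's inequality gives $\mathrm{TV}<1/2$.

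**The term $(n+B)^{-1/4}$ in Theorem 1.** Use $k_\ell$. For a small constant $c_1$, let $j$ be the least index with $a_{\{j\}}\le c_1(n+B)^{-1/2}$. The ratios $a_{\{j-1\}}/a_{\{j\}}$ are bounded, so $a_{\{j\}}\asymp(n+B)^{-1/2}$.

Under $\mathbb P_1$, let the first coordinate of $X^1$ equal the $j$-th coordinate of $X^2$, and keep everything else independent. By (8),
$$H^2=2^{2-M}a_{\{1\}}a_{\{j\}}\asymp(n+B)^{-1/2}.$$

Let $v$ collect the $j$-th coordinates in layer 2, and let $v'$ collect the first coordinates in layer 1. They are equal under $\mathbb P_1$ and independent under $\mathbb P_0$. Generate $A^2$ by (9) from an observation $Y$ of $v$.

Condition on all other latent coordinates, the public randomness, and the uniform variables used to draw edges. The message of player 2 is then a function of $Y$, and all other messages are functions of $v'$. By (10), $\lambda=8w_j\le Cc_1(n+B)^{-1/2}$. For small $c_1$, Lemma 9 applies and gives $\mathrm{TV}\le Cc_1<1/2$. This completes Theorem 1.

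**The term $(n^2/r_n^2+B)^{-1/4}$ in Theorem 2.** For a small constant $c_2$, put
$$a=c_2\min\Big(n^{-1/2},\big(r_n\sqrt B\big)^{-1/2}\Big).$$
Take $a_{\{j\}}=a$ for $j\le r_n$, and $a_S=0$ for all other nonempty $S$. Then $r_na\le1/4$ and $a\le\ell_{r_n}$, so the model lies in $\mathcal C_\ell$.

For $0\le j\le r_n$, let $\mathbb P^{(j)}$ make the first $j$ coordinates of $X^1$ and $X^2$ equal and leave everything else independent. Set $\mathbb P_0=\mathbb P^{(0)}$ and $\mathbb P_1=\mathbb P^{(r_n)}$. By (8),
$$H(\mathbb P_1)^2=2^{2-M}r_na^2\asymp\min\big(r_n/n,\,B^{-1/2}\big).$$

To compare $\mathbb P^{(j-1)}$ with $\mathbb P^{(j)}$, make all coordinates except the $j$-th public. Their law is the same under both. The two players can then generate their graphs by (9) from the observations in Lemma 10, with $\lambda=8a\le1/(32\sqrt n)$. Hence the transcripts are within $Ca^2\sqrt B$ in total variation.

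Summing over $j$ gives
$$\mathrm{TV}\le Cr_na^2\sqrt B\le Cc_2^2<1/2 .$$
This completes Theorem 2. ∎

## C Optimal Embedding Dimensions

*Proof of Corollary 3.* Round every embedding coordinate to precision $n^{-\kappa'-1}$. This changes the estimate by at most $1/n$ and gives a separate protocol with $B\le Cnd\log n$. By Theorem 1, the original estimator has error at least $c(nd\log n)^{-1/4}-1/n$ on $\mathcal C^*_\ell$. The second term is negligible because $d\le n$.

By Lemma 1 of Wen and Szabó (2026), their estimator equals
$$\Big|\frac1n\sum_i\otimes_m\hat\phi_i^m-\otimes_m\Big(\frac1n\sum_i\hat\phi_i^m\Big)\Big|,$$
where $\hat\phi_i^m$ is the spectral embedding of node $i$ in layer $m$. We pad it with zeros to length $d$. It satisfies $|\hat\phi_i^m|^2\le\|A^m\|\le n$. On the cube $[-\sqrt n,\sqrt n]^{n\times d}$, rows have norm at most $n$, so the displayed function is $2Mn^M$-Lipschitz. It is therefore an embedding estimator, with $\kappa=1/2$ and $\kappa'=M+1$.

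For the converse, use edge sampling with $b=\min(d,\lfloor(N_0-1)/2\rfloor)$, and store the $b$ bits of block $u$ at node $u(m)$. By (7), the error is at most $C(nd)^{-1/4}$. The estimate is a $[0,2]$-valued function of binary arrays. It is thus $2$-Lipschitz for the maximum norm, and it extends to real arrays with the same constant. ∎

## References

- R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32, 1986.
- G. Blom. Some properties of incomplete U-statistics. *Biometrika*, 63, 1976.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41, 2012.
- J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
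- R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022. arXiv:2007.08200.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- A. Gretton, O. Bousquet, A. Smola and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.
- F. Kalinke and Z. Szabó. Nyström M-Hilbert-Schmidt independence criterion. *UAI*, 2023.
- F. Kalinke and Z. Szabó. The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735, 2024.
- N. Pfister, P. Bühlmann, B. Schölkopf and J. Peters. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society B*, 80, 2018.
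- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571, 2020.
- R. Taing and K. Levin. On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014, 2026.
- M. Tang, Y. Park and C. Priebe. Out-of-sample extension for latent position graphs. Preprint, 2013.
- M. Tang, D. Sussman and C. Priebe. Universally consistent vertex classification for latent positions graphs. *Annals of Statistics*, 41, 2013.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- X. Wen and Z. Szabó. Joint independence testing for latent position random graphs. arXiv:2610.34544, 2026.
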